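# Online Multi-Kernel Learning on Arbitrary Bipartite Feedback Graphs: Regret Bounds Tight up to a Doubly Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning with graph-structured feedback saves computation by evaluating, in each round, only the kernels attached to one selective node of a bipartite graph. The present paper quantifies what a given graph costs in regret. The losses are convex and Lipschitz, the comparators have a known norm bound, and the data are fixed in advance.

We give an algorithm with expected regret $O(\sqrt{\Lambda T})$ plus a random feature error, where $\Lambda$ is the value of an explicit convex covering program on the graph. With enough random features, and in the worst case over dictionaries and losses, this is optimal on every graph up to a factor $O(\sqrt{1+\ln(1+\ln\Delta)})$. Here $\Delta$ is the largest degree of a kernel node. In high probability the bounds match up to universal constants, for failure probabilities between $e^{-\sqrt T}$ and $\min\{2^{-11},1/(1+\ln\Delta)\}$.

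We also solve the graph design problem. With $N$ kernels and $J\ge N^2$ selective nodes of degree at most $M$, the best graph has expected regret of order $\sqrt{T[(N/M)\ln(e+M/\ln J)+\ln N]}$, capped at $T$.

## 1. Introduction

A large dictionary protects a kernel method against a poor choice of kernel, but evaluating all $N$ kernels on every datum is expensive. Random features (Rahimi & Recht, 2007) keep the cost of each kernel fixed over time, and they underlie the Raker algorithm of Shen et al. (2019). Ghari and Shen (2020) reduced the cost further with OMKL-GF, in which a bipartite graph selects at most $M$ kernels per round. Their main theorem gives expected regret $O(T^{5/6})$.

Later work improved the dependence on $T$. Ghari and Shen (2021) obtained $O(T^{3/4})$ on a fixed similarity graph, and $O(\sqrt T)$ with a refinement that may evaluate the whole dictionary. Li and Liao (2022) obtained $O(\sqrt{NT}\ln^{2/3}T)$ with one kernel per round. Li et al. (2024) obtained $\tilde O(\sqrt{NT/M})$ with high probability when every subset of $M\ge2$ kernels may be evaluated. These bounds do not determine the regret attainable on a prescribed graph.

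Feedback graphs over fixed experts were introduced by Mannor and Shamir (2011), and limited advice was studied by Seldin et al. (2014). Eldowa et al. (2023) proved regret $O(\sqrt{\alpha T\ln(eN/\alpha)})$ on undirected graphs with independence number $\alpha$. The closest predecessor of this paper is Chen et al. (2023), who found the exact order $\sqrt{T\sum_j\ln(1+|S_j|)}$ when fixed experts form disjoint groups $S_j$. Here the groups may overlap arbitrarily, and each expert must be trained from the rounds in which it is selected.

Under assumptions (a1)–(a3) of Section 4, the contributions are as follows.

- **An algorithm for every graph (Theorem 2).** Its regret is governed by a covering program and has no logarithmic factor in $T$. If any $M$ kernels may be evaluated, its expected regret is $O(\sqrt{T(N/M+\ln N)})$ plus the random feature error.
- **A lower bound for every graph (Theorem 3).** It uses a worst-case dictionary and applies to all learners that access the inputs only through the selected kernels. It matches the upper bound in the sense stated in the abstract (Corollary 4).
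- **The trade-off among $N$, $M$ and $J\ge N^2$ (Theorem 5),** up to universal constants, given enough random features.

Several ingredients are borrowed. Implicit normalization is due to Audibert and Bubeck (2009), and the two-weight treatment of a Euclidean ball to Canyakmaz et al. (2023). The selection rule is the proportionally fair factorization from the theory of graph entropy (Csiszár et al., 1990). The loss estimate modifies implicit exploration (Kocák et al., 2014; Neu, 2015). High-probability lower bounds for bandits were proved by Gerchinovitz and Lattimore (2016).

## 2. Problem Statement and Preliminaries

Let $\kappa_1,\dots,\kappa_N$ be continuous shift-invariant kernels with $\kappa_n(0)=1$ and reproducing kernel Hilbert spaces $\mathcal H_n$. Draw $\psi_{n,1},\dots,\psi_{n,D}$ independently from the spectral measure of $\kappa_n$. The random feature vector
$$z_n(x)=D^{-1/2}\big(\sin\psi_{n,i}^\top x,\ \cos\psi_{n,i}^\top x\big)_{i\le D}$$
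has unit norm.

A bipartite feedback graph $\mathcal G$ joins each selective node $j\in[J]$ to a nonempty set of kernels $S_j\subseteq[N]$. The sets are distinct and cover $[N]$.

A *learner on $\mathcal G$* proceeds as follows in round $t$. Using past observations and its own randomness, it picks a node $j_t$. It receives $z_n(x_t)$ for $n\in S_{j_t}$, and no other information about $x_t$. It predicts $\hat y_t\in\mathbb R$ and then observes $y_t$. For a given radius $U$, its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathcal L(\hat y_t,y_t)-\min_{n}\ \min_{\|f\|_{\mathcal H_n}\le U}\ \sum_{t=1}^T\mathcal L(f(x_t),y_t).$$

**Graph parameters.** A *packing* is a vector $v\in\mathbb R_+^N$ with $\sum_{n\in S_j}v_n\le1$ for all $j$. Let $\rho$ be the largest value of $\sum_nv_n$ over packings. For $\xi\in\mathbb R_+^J$, write $\xi(n)=\sum_{j:n\in S_j}\xi_j$. By linear programming duality, $\rho$ is also the least total weight of a *fractional cover*, that is, of a $\xi$ with $\xi(n)\ge1$ for all $n$.

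For $m\ge1$, define
$$\Lambda_m(\xi)=\rho+\ln N+\sum_j\xi_j+\frac1m\sum_ne^{-\xi(n)},\qquad \Lambda_m=\min_{\xi\ge0}\Lambda_m(\xi).\tag{1}$$
The quantity $\Lambda$ of the abstract is $\Lambda_1$. Its last two terms form the classical alteration bound for set cover: sample sets at rates $\xi_j$, and then pay for each uncovered element. Adding multiples of an optimal fractional cover to $\xi$ shows that
$$\Lambda_m\le\Lambda_1\le\Lambda_m+\rho\ln m,\qquad \Lambda_1=O\big(\rho\ln(eN/\rho)\big).\tag{2}$$

Finally, let $\Delta$ be the largest number of sets $S_j$ that contain a single kernel, and put $\omega=1+\ln\Delta$. Since $\Delta\le2^{N-1}$, we have $\omega\le N$.

## 3. Online MKL with Proportionally Fair Selection

The algorithm, called OMKL-PF, obtains both the kernel weights and the kernel parameters from one potential function.

### 3.1. Weights and Parameters

Fix $m\ge1$ and $\xi\ge0$, and set
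$$X=\rho+\sum_j\xi_j,\qquad b_n=\frac{1+\xi(n)}X\in(0,1],\qquad a_n(w)=\frac{b_n+\sqrt{mb_nw}}{1+b_n+\sqrt{mb_nw}}.$$
Let $w_n:\mathbb R\to(0,\infty)$ be the decreasing bijection with inverse
$$w_n^{-1}(w)=\ln\frac1w+\frac2{b_n}\ln\Big(1+\sqrt{\frac{b_n}{mw}}\Big).\tag{3}$$
Differentiating (3) gives $w_n'=-w_n\,a_n(w_n)$.

Kernel $n$ stores a scalar $C_{n,t}$ and a vector $G_{n,t}\in\mathbb R^{2D}$, both initially zero. Let $\lambda_t$ be the unique number for which the $2N$ weights
$$w_{n,t}^{\pm}=w_n\big(\lambda_t+C_{n,t}\pm\|G_{n,t}\|\big)$$
sum to one. Define
$$p_{n,t}=w^-_{n,t}+w^+_{n,t},\qquad \theta_{n,t}=-\frac{w^-_{n,t}-w^+_{n,t}}{p_{n,t}}\,\frac{G_{n,t}}{\|G_{n,t}\|},\tag{4}$$
with $\theta_{n,t}=0$ if $G_{n,t}=0$. Then $p_t$ is a probability mass function (PMF), and $\|\theta_{n,t}\|<1$.

### 3.2. Node Selection

Choose a PMF $\pi_t$ on $[J]$ that maximizes $\sum_np_{n,t}\ln\pi(n)$, and put
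$$q_{n,t}=\pi_t(n),\qquad v_{n,t}=p_{n,t}/q_{n,t}.\tag{5}$$
Thus $q_{n,t}$ is the probability that kernel $n$ is evaluated.

The optimality conditions give a number $\nu$ with $\sum_{n\in S_j}v_{n,t}\le\nu$ for all $j$, and equality on the support of $\pi_t$. Averaging over $j\sim\pi_t$ yields $\nu=\sum_np_{n,t}=1$. Hence $v_t$ is a packing, and it sums to one on the selected set. The prediction is the convex combination
$$\hat y_t=2U\sum_{n\in S_{j_t}}v_{n,t}\,\theta_{n,t}^\top z_n(x_t),\qquad j_t\sim\pi_t.\tag{6}$$

### 3.3. Update

On the unit ball, let
$$h_{n,t}(\theta)=\frac{\mathcal L(2U\theta^\top z_n(x_t),y_t)-\mathcal L(0,y_t)}{2LU},$$
where $L$ is the Lipschitz constant in (a2) below. Take a subgradient $g_{n,t}\in\partial h_{n,t}(\theta_{n,t})$, and set $c_{n,t}=3+h_{n,t}(\theta_{n,t})-g_{n,t}^\top\theta_{n,t}$.

For a learning rate $\eta>0$ and a parameter $\gamma\in[0,1]$, put $\tilde q_{n,t}=q_{n,t}+\gamma(1-q_{n,t})$ and $I_{n,t}=\mathbb 1\{n\in S_{j_t}\}$. The update is
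$$(C_{n,t+1},G_{n,t+1})=(C_{n,t},G_{n,t})+\frac{\eta I_{n,t}}{\tilde q_{n,t}}\,(c_{n,t},g_{n,t}).\tag{7}$$

> **Algorithm 1: OMKL-PF**
>
> **Input:** kernels, graph $\mathcal G$, and parameters $U,L,D,m,\xi,\eta,\gamma$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $p_t$ by (4) and $\pi_t$ as in Section 3.2.
> 2. Draw $j_t\sim\pi_t$, and form $z_n(x_t)$ and $\theta_{n,t}$ for $n\in S_{j_t}$.
> 3. Predict by (6) and observe $y_t$.
> 4. Update the selected kernels by (7).

Only the selected kernels require feature computations. The remaining work is a scalar normalization and a convex program in $J$ variables, which we assume are solved exactly.

Let $\mathcal K_M$ be the graph whose sets are all $M$-subsets of $[N]$. On $\mathcal K_M$ the program has the solution $q_{n,t}=\min\{1,\nu'p_{n,t}\}$, where $\nu'$ makes these probabilities sum to $M$. Systematic sampling realizes these marginals without listing the nodes.

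## 4. Regret Analysis

The analysis uses three assumptions.

**(a1)** The loss $\mathcal L(\cdot,y_t)$ is convex.

**(a2)** The loss $\mathcal L(\cdot,y_t)$ is $L$-Lipschitz on $[-2U,2U]$, and $L$, $U$ and $T$ are known.

**(a3)** The kernels are as in Section 2, and the data sequence is arbitrary but fixed in advance.

Let $H$ be any number such that
$$\sum_nv_n\,a_n(p_n)\le H\quad\text{for every packing }v\text{ and every PMF }p.\tag{8}$$
The first result compares OMKL-PF with a fixed random feature predictor.

**Lemma 1.** *Assume (a1)–(a3). Fix the features, a kernel $n$, and a vector $u$ with $\|u\|\le1$. Let*
$$R=\sum_t\big[\mathcal L(\hat y_t,y_t)-\mathcal L(2Uu^\top z_n(x_t),y_t)\big],\qquad \eta=\sqrt{\Lambda_m(\xi)/(3HT)}.$$

*(i) If $\gamma=0$, then $\mathbb ER\le34LU\sqrt{H\Lambda_m(\xi)T}$.*

*(ii) Let $\ell>0$ and $\gamma=\min\{1,\sqrt{\ell/(2(\rho-1)T)}\}$, with $\gamma=1$ if $\rho=1$. With probability at least $1-2e^{-\ell}$,*
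$$R\le LU\Big[44\sqrt{H\Lambda_m(\xi)T}+24\sqrt{(\rho-1)T\ell}+16\ell\Big].$$

*Proof.* See Appendix A.

The next theorem extends the comparison to the Hilbert spaces.

**Theorem 2.** *Assume (a1)–(a3). Let $m\in[N]$ be such that any $m$ kernels share a selective node; $m=1$ is always allowed. Run OMKL-PF with a minimizer $\xi$ of (1), tuned as in Lemma 1 with $H=3$. With the tuning in (i),*
$$\mathbb E\,\mathrm{Reg}_T\le LU\Big[59\sqrt{\Lambda_mT}+\frac{5T}{\sqrt D}\Big].$$
*With the tuning in (ii) and $\ell=\ln(5/\delta)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le LU\Big[77\sqrt{\Lambda_mT}+24\sqrt{(\rho-1)T\ell}+16\ell+3T\sqrt{\ell/D}\Big].$$

*Proof.* See Appendix B.

The same covering program, evaluated at $m=\omega$, bounds the regret from below.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For all $N,L,U$ there are a dictionary and a loss satisfying (a1)–(a3) such that, for every graph $\mathcal G$, all $T$ and $D$, and every learner on $\mathcal G$:*

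*(i) On some data sequence, $\mathbb E\,\mathrm{Reg}_T\ge cLU\min\{T,\sqrt{\Lambda_\omega T}\}$.*

*(ii) If $e^{-\sqrt T}\le\delta\le2^{-11}$, then on some data sequence, with probability greater than $\delta$,*
$$\mathrm{Reg}_T\ge cLU\min\Big\{T,\sqrt{T\big(\Lambda_\omega+(\rho-1)\ln(1/\delta)\big)}\Big\}.$$

*Proof.* See Appendix C.

Let $\mathcal R(\mathcal G)$ be the minimax expected regret on $\mathcal G$, for the worst dictionary and loss allowed by (a1)–(a3). Define $\mathcal R_\delta(\mathcal G)$ in the same way, with the $(1-\delta)$-quantile in place of the expectation. Write
$$\Psi(B)=LU\min\{T,\sqrt{BT}\}.$$
The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**Corollary 4.** *For every bipartite feedback graph, the following hold.*

*(i) If $D\ge T$, then*
$$\frac{\Psi(\Lambda_1)}{\sqrt{1+\ln(1+\ln\Delta)}}\lesssim\mathcal R(\mathcal G)\lesssim\Psi(\Lambda_1).$$

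*(ii) If $D\ge T\ln(5/\delta)$ and $e^{-\sqrt T}\le\delta\le\min\{2^{-11},1/(1+\ln\Delta)\}$, then*
$$\mathcal R_\delta(\mathcal G)\asymp\Psi\big(\Lambda_1+(\rho-1)\ln(1/\delta)\big).$$

*Proof.* The upper bounds follow from Theorem 2, because OMKL-PF always has regret at most $3LUT$, and $\ell\lesssim\sqrt T$ in (ii). By (2), $\Lambda_1\le\Lambda_\omega+\rho\ln\omega\le(1+\ln\omega)\Lambda_\omega$, so Theorem 3 gives (i). In (ii), the bound $\omega\le\min\{N,1/\delta\}$ gives $\rho\ln\omega\le\ln N+(\rho-1)\ln(1/\delta)$, and Theorem 3 applies again. ∎

For disjoint groups, $\Delta=1$ and $\Lambda_1\asymp\sum_j\ln(e|S_j|)$. The rate of Chen et al. (2023) therefore persists when the experts are kernel learners.

For $\mathcal K_M$, we have $\rho=N/M$, and $\xi=0$ gives $\Lambda_M\le2N/M+\ln N$. Theorems 2 and 3 then give $\mathcal R(\mathcal K_M)\asymp\Psi(N/M+\ln N)$ for $D\ge T$.

The last result shows how the best attainable regret depends on the number of selective nodes.

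**Theorem 5.** *Let $N\ge2$, $1\le M\le N$, $J\ge N^2$ and $D\ge T$. Over graphs with at most $J$ selective nodes, each of degree at most $M$,*
$$\min_{\mathcal G}\mathcal R(\mathcal G)\asymp\Psi\Big(\frac NM\ln\Big(e+\frac M{\ln J}\Big)+\ln N\Big).$$

*Proof.* See Appendix D.

## 5. Conclusion

A convex covering program governs the regret of online multi-kernel learning on every bipartite feedback graph. The characterization is exact up to constants at the confidence levels of Corollary 4. In expectation it is exact for graphs of bounded kernel degree, for $\mathcal K_M$, and for the best graph with $J\ge N^2$ nodes. For a general graph, the doubly logarithmic gap in expectation remains open. We do not claim that the required number of random features is optimal.

## A. Proof of Lemma 1

We use the following standard fact several times. Suppose $Z_t\in[0,B]$ is adapted and its conditional means sum to at most $\mu$. Then
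$$\mathbb P\Big(\sum_tZ_t>2\mu+B\ell\Big)\le e^{-\ell}.\tag{9}$$
Indeed, $e^x\le1+2x$ on $[0,1]$, so $\exp\big(\sum_t(Z_t-2\mathbb E_tZ_t)/B\big)$ is a supermartingale.

Let $\phi_n(s)=\int_s^\infty w_n$. Since $a_n$ is increasing and at least $b_n/2$,
$$0<\phi_n(s)=\int_0^{w_n(s)}\frac{dw}{a_n(w)}\le\frac{2w_n(s)}{b_n}.\tag{10}$$
Moreover, $\phi_n''=w_na_n(w_n)$ is positive and decreasing. Define
$$F_n(s,G)=\phi_n(s-\|G\|)+\phi_n(s+\|G\|),\qquad \Phi_t=\min_\lambda\Big\{\lambda+\sum_nF_n(\lambda+C_{n,t},G_{n,t})\Big\}.$$
The minimum is attained at $\lambda_t$. The proof rests on three auxiliary lemmas.

**Lemma 6.** *We have $\Phi_1\le6\Lambda_m(\xi)$. For every $n$ and every $\|u\|\le1$, we have $\Phi_t\ge-(C_{n,t}+G_{n,t}^\top u)$.*

*Proof.* Put $\mu_n=b_n(1/N+e^{-\xi(n)}/m)$. Since $b_n\ge1/X$ and $\ln(1+e^{\xi(n)/2})\le1+\xi(n)$, equation (3) gives
$$w_n^{-1}(\mu_n)\le\ln N+\ln X+2X.$$
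Take $\lambda$ equal to the right-hand side, so that $w_n(\lambda)\le\mu_n$ for all $n$. By (10),
$$\Phi_1\le\ln N+\ln X+2X+4+\frac4m\sum_ne^{-\xi(n)}\le6\Lambda_m(\xi),$$
where the last step uses $\ln X\le X-1$ and $\rho\ge1$.

For the second claim, $w_{n,t}^-\le1$ implies $\lambda_t+C_{n,t}-\|G_{n,t}\|\ge w_n^{-1}(1)>0$. It remains to note that $\Phi_t\ge\lambda_t$. ∎

**Lemma 7.** *Let $s=\lambda_t+C_{n,t}$ and $G=G_{n,t}$. If $c\ge\|g\|$, then $F_n(s+c,G+g)\le F_n(s,G)$, and*
$$F_n(s+c,G+g)-F_n(s,G)\le-p_{n,t}\big(c+g^\top\theta_{n,t}\big)+p_{n,t}\,a_n(p_{n,t})\big(c^2+\|g\|^2\big).$$

*Proof.* For $\tau\in[0,1]$, put $r(\tau)=\|G+\tau g\|$ and $s^\pm(\tau)=s+\tau c\pm r(\tau)$. Both $s^\pm$ are nondecreasing and $\phi_n$ is decreasing, which proves the first claim.

The function $f(\tau)=\phi_n(s^-)+\phi_n(s^+)$ is continuously differentiable. By (4), $f'(0)=-p_{n,t}(c+g^\top\theta_{n,t})$.

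On $[s^-(0),\infty)$ we have $\phi_n''\le Q:=p_{n,t}a_n(p_{n,t})$, because $w^-_{n,t}\le p_{n,t}$. Where $r>0$, we have $r''=(\|g\|^2-r'^2)/r\ge0$, and therefore
$$\begin{aligned}f''&=\phi_n''(s^-)(c-r')^2+\phi_n''(s^+)(c+r')^2+\big(\phi_n'(s^+)-\phi_n'(s^-)\big)r''\\&\le2Q(c^2+r'^2)+2Q(\|g\|^2-r'^2)=2Q(c^2+\|g\|^2).\end{aligned}$$
Either $r$ has at most one zero, or $r\equiv0$ and the same bound is immediate. Taylor's formula completes the proof. ∎

**Lemma 8.** *Let $I$ be Bernoulli with mean $q>0$. Let $\gamma\in(0,1]$ and $\tilde q=q+\gamma(1-q)$. Then $\mathbb E\exp(\gamma xI/\tilde q)\le e^{\gamma x}$ for all $x\in[0,1]$.*

*Proof.* The logarithm of the left side is convex in $x$ and vanishes at $0$, so it suffices to treat $x=1$. Put $\beta=1-e^{-\gamma}\in[\gamma(1-\gamma),\gamma]$. Using $\ln(1+y)\ge y/(1+y)$,
$$\ln\Big(1+\frac{e^\gamma-1}q\Big)=\gamma+\ln\Big(1+\frac{\beta(1-q)}q\Big)\ge\gamma+\frac{\gamma(1-\gamma)(1-q)}{\tilde q}=\frac\gamma{\tilde q}.$$
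This rearranges to $1-q+qe^{\gamma/\tilde q}\le e^\gamma$. ∎

We now prove Lemma 1. Each $h_{i,t}$ is convex, 1-Lipschitz, and zero at the origin. Hence $\|g_{i,t}\|\le1\le c_{i,t}\le3$.

The affine function $\tilde h_{i,t}(\theta)=c_{i,t}+g_{i,t}^\top\theta$ takes values in $[0,4]$ on the unit ball. It satisfies $\tilde h_{i,t}\le3+h_{i,t}$, with equality at $\theta_{i,t}$. By (a3), it is determined before $j_t$ is drawn.

Define
$$e_t=\sum_iI_{i,t}v_{i,t}\tilde h_{i,t}(\theta_{i,t})+\frac{\Phi_{t+1}-\Phi_t}\eta.$$
Bound $\Phi_{t+1}$ by its objective at $\lambda_t$, and apply Lemma 7 to the increments in (7). The first claim of that lemma gives $e_t\le4$. For the second, use $c_{i,t}^2+\|g_{i,t}\|^2\le10$, $p_{i,t}=v_{i,t}q_{i,t}$ and $\tilde q_{i,t}\ge q_{i,t}$ to get
$$e_t\le Y_t:=\sum_i\frac{I_{i,t}}{q_{i,t}}\,v_{i,t}\big[4\gamma(1-q_{i,t})+10\eta\,a_i(p_{i,t})\big].$$
Since $v_t$ is a packing and $\sum_iv_{i,t}q_{i,t}=1$, condition (8) yields
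$$\mathbb E_tY_t\le4\gamma(\rho-1)+10\eta H.\tag{11}$$

Apply Jensen's inequality to (6), telescope the potential, and use Lemma 6. This gives
$$\frac R{2LU}\le\frac{6\Lambda_m(\xi)}\eta+\sum_t\min\{4,Y_t\}+\sum_t\Big(\frac{I_{n,t}}{\tilde q_{n,t}}-1\Big)\tilde h_{n,t}(u).\tag{12}$$

If $\gamma=0$, the last sum has mean zero. Then (11) and the value of $\eta$ give part (i).

If $\gamma>0$, Lemma 8 with $x=\tilde h_{n,t}(u)/4$ and Markov's inequality bound the last sum by $4\ell/\gamma$, except with probability $e^{-\ell}$. Apply (9) to the middle sum. With probability at least $1-2e^{-\ell}$,
$$\frac R{2LU}\le\frac{6\Lambda_m(\xi)}\eta+20\eta HT+8\gamma(\rho-1)T+\frac{4\ell}\gamma+4\ell.$$
The first two terms total at most $22\sqrt{H\Lambda_m(\xi)T}$. The other three total at most $12\sqrt{(\rho-1)T\ell}+8\ell$. This proves part (ii). ∎

## B. Proof of Theorem 2

We first verify (8). Every packing satisfies $\sum_nv_n\xi(n)\le\sum_j\xi_j$, so $\sum_nv_nb_n\le1$. Consequently,
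$$\sum_nv_na_n(p_n)\le1+\sum_nv_n\min\big\{1,\sqrt{mb_np_n}\big\}.\tag{13}$$
Also, $\min\{1,\sqrt{mb_np_n}\}\le b_n+\min\{1,mp_n\}$.

The numbers $\min\{1,mp_n\}$ lie in $[0,1]$ and sum to at most $m$. Their inner product with $v$ is therefore at most the sum of the $m$ largest entries of $v$. That sum is at most one, because those $m$ kernels share a node. Thus $H=3$ is valid.

The next lemma is a truncated form of the sampling argument of Rahimi and Recht (2008).

**Lemma 9.** *Fix $f$ with $\|f\|_{\mathcal H_n}\le U$, and let*
$$A=\min_{\|u\|\le1}\sum_t\big|f(x_t)-2Uu^\top z_n(x_t)\big|.$$
*Then $\mathbb P(A>3UT\sqrt{\ell/D})\le3e^{-\ell}$ for every $\ell>0$, and $\mathbb EA\le5UT/\sqrt D$.*

*Proof.* Write $\varphi_\psi(x)=(\sin\psi^\top x,\cos\psi^\top x)$. This is a feature map for $\kappa_n$ into $L^2$ of the spectral measure. Hence $f(x)=\mathbb E_\psi[\beta(\psi)^\top\varphi_\psi(x)]$ for some $\beta$ with $\mathbb E\|\beta\|^2\le U^2$.

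Put $\tau=U\sqrt{D/\ell}$ and $\bar\beta=\beta\,\mathbb 1\{\|\beta\|\le\tau\}$. Let $\bar f$ be the function represented by $\bar\beta$. Then $|f-\bar f|\le U^2/\tau=U\sqrt{\ell/D}$ everywhere.

Let $\vartheta=D^{-1/2}(\bar\beta(\psi_{n,i}))_{i\le D}$. By (9), $\|\vartheta\|^2\le2U^2+\tau^2\ell/D=3U^2$, except with probability $e^{-\ell}$.

Put $d_t=\vartheta^\top z_n(x_t)-\bar f(x_t)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{\pm Dd_t/\tau}\le e^{DU^2/\tau^2}=e^\ell.$$
By Jensen's inequality, $\mathbb E\exp\big(\frac D{\tau T}\sum_t|d_t|\big)\le2e^\ell$. Hence $\sum_t|d_t|\le2UT\sqrt{\ell/D}$, except with probability $2e^{-\ell}$.

Taking $u=\vartheta/(2U)$ proves the tail bound. Integrating it gives $\mathbb EA^2\le9(1+\ln3)U^2T^2/D$, which implies the bound on $\mathbb EA$. ∎

By (a3), the best kernel and the best function in its ball are deterministic. Apply Lemma 9 to them. Then, conditionally on the features, apply Lemma 1 to the minimizing $u$. Assumption (a2) gives $\mathrm{Reg}_T\le R+LA$, and both claims follow. ∎

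## C. Proof of Theorem 3

**The instance.** Take inputs $x_t=(\sigma_{n,t})_{n\le N}/\sqrt N$ and labels $y_t=Us_t$, where $\sigma_{n,t},s_t\in\{\pm1\}$. Let
$$\kappa_n(x-x')=\cos\big(\tfrac\pi2\sqrt N(x_n-x'_n)\big),\qquad\mathcal L(\hat y,y)=L|\hat y-y|,$$
where $x_n$ is the $n$-th coordinate of $x$.

The features of kernel $n$ depend on $x_t$ only through $\sigma_{n,t}$. The functions $\pm U\kappa_n(\cdot-\mathbf e_n/\sqrt N)$ have norm $U$ and predict $\pm U\sigma_{n,t}$.

Let $r_t$ be $\hat y_t/U$ clipped to $[-1,1]$. Clipping cannot increase the loss, so
$$\frac{\mathrm{Reg}_T}{LU}\ge\max_n\Big|\sum_t\sigma_{n,t}s_t\Big|-\sum_tr_ts_t.\tag{14}$$

The data will be drawn at random before the game, and averaging then supplies a fixed sequence. The $s_t$ are always independent uniform signs. Let $T_n$ be the number of rounds in which kernel $n$ is evaluated. We use the Paley–Zygmund inequality
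$$\mathbb P(Z>\mathbb EZ/2)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2},\tag{15}$$
which holds for every real $Z$ with $\mathbb EZ>0$.

**Step 1: the term $1+\ln N$.** Split time into $K=\min\{T,1+\lfloor\log_2N\rfloor\}$ blocks, each of length at least $T/(2K)$. Keep each $\sigma_{n,t}$ constant on blocks, in such a way that every pattern in $\{\pm1\}^K$ occurs up to sign. The right side of (14) becomes
$$Z=\sum_{\text{blocks}}\Big|\sum_{t\in\text{block}}s_t\Big|-\sum_tr_ts_t.$$
The last sum is a martingale with variance at most $T$. Khintchine's inequality gives $\mathbb EZ\ge\sqrt{KT}/2$, and $(\mathbb EZ^2)^{1/2}\le2\sqrt{KT}$.

By (15), the regret is at least a constant times $\Psi(1+\ln N)$, both in expectation and with probability at least $1/64$.

**The remaining distributions.** From now on $\sigma_{n,t}=s_t\zeta_{n,t}$, where the $\zeta_{n,t}$ are independent signs. Under $\mathbb P_0$ they are all uniform. Under $\mathbb P_n$, those of kernel $n$ have mean $\varepsilon\le1/2$.

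The learner's observations have the same law if each kernel $n$ has an infinite tape of such signs $\zeta_n^{(1)},\zeta_n^{(2)},\dots$, with one entry read per evaluation. In this representation, the event $\{T_n>k\}$ depends on tape $n$ only through its first $k$ entries.

**Step 2: the covering terms.** These follow from one lemma.

**Lemma 10.** *Let $v$ be a packing, and let $d_n\in[0,\ln N]$. Suppose that either all $d_n=0$, or $v_ne^{d_n}\le1/\omega$ for all $n$. Put $V=\sum_nv_n(1+d_n)$. Then, under some data distribution, the regret is at least a constant times $\Psi(V)$, both in expectation and with probability at least $2^{-10}$.*

*Proof.* By Step 1 we may assume $\min\{T,V\}\ge800(1+\ln N)$. Put
$$\varepsilon^2=\min\Big\{\frac14,\frac V{400T}\Big\},\qquad k_n=\Big\lfloor\frac{1+d_n}{\varepsilon^2}\Big\rfloor\le\frac T2,\qquad W_n=\prod_{i\le k_n}\big(1+\varepsilon\zeta_n^{(i)}\big).$$
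Note that $\varepsilon^2T\ge2$.

Let $\bar W_n=W_n\mathbb 1\{W_n\le24e^{d_n}\}$. Call node $j$ *heavy* if $\sum_{i\in S_j}v_i\bar W_i>100$. Let $\mathcal E_n$ be the event that $\bar W_n=W_n$ and no node containing $n$ is heavy.

We claim that $\mathbb P_n(\mathcal E_n^c)\le1/4$. First, $\mathbb E_nW_n=(1+\varepsilon^2)^{k_n}\le e^{1+d_n}$, so $\mathbb P_n(\bar W_n\ne W_n)\le e/24<1/8$.

If all $d_i=0$, no node is heavy. Otherwise, fix a node containing $n$. The term of kernel $n$ is at most $24$. Under $\mathbb P_n$, the other terms are independent, lie in $[0,24/\omega]$, and have total mean at most one. By (9) with $\ell=3\omega$, their sum exceeds $74$ with probability at most $e^{-3\omega}$. A union bound over the nodes containing $n$ costs $\Delta e^{-3\omega}<1/8$, which proves the claim.

For every node $j$,
$$\sum_{n\in S_j}v_nW_n\mathbb 1_{\mathcal E_n}\le100,\tag{16}$$
because the sum vanishes when $j$ is heavy.

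Draw an index $n^*$ with probabilities $v_n(1+d_n)/V$, and generate the data from $\mathbb P_{n^*}$. The event $\{T_n>k_n\}\cap\mathcal E_n$ depends on tape $n$ only through its first $k_n$ entries, whose likelihood ratio is $W_n$. Also, $\mathbb 1\{T_n>k_n\}\le\varepsilon^2T_n/(1+d_n)$. Therefore
$$\mathbb P\big(\{T_{n^*}>k_{n^*}\}\cap\mathcal E_{n^*}\big)\le\frac{\varepsilon^2}V\,\mathbb E_0\sum_nv_nW_n\mathbb 1_{\mathcal E_n}T_n\le\frac{100\varepsilon^2T}V\le\frac14.$$
The middle inequality sums (16) over the nodes $j_1,\dots,j_T$. It follows that $T_{n^*}\le T/2$ with probability at least $1/2$, and so $\mathbb ET_{n^*}\le3T/4$.

Let $Z=\sum_t(\sigma_{n^*,t}-r_t)s_t$, which is at most the right side of (14). Given $n^*$ and the learner's observations, $s_t$ has mean $\varepsilon\sigma_{n^*,t}$ if $n^*$ is evaluated, and mean zero otherwise. Hence
$$\varepsilon\,\mathbb 1\{n^*\notin S_{j_t}\}\le\mathbb E\big[(\sigma_{n^*,t}-r_t)s_t\mid n^*,\text{past},j_t\big]\le2\varepsilon.\tag{17}$$
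Thus $\mathbb EZ\ge\varepsilon T/4$ and $(\mathbb EZ^2)^{1/2}\le2\varepsilon T+2\sqrt T\le4\varepsilon T$. Inequality (15) completes the proof. ∎

We apply Lemma 10 twice. A maximum packing with all $d_n=0$ gives $V=\rho$.

Next, let $\xi$ minimize $\Lambda_\omega(\xi)$, and put $v_n=e^{-\xi(n)}/\omega$. The optimality conditions say that $\sum_{n\in S_j}v_n\le1$, with equality when $\xi_j>0$. So $v$ is a packing and $\sum_j\xi_j=\sum_nv_n\xi(n)$. This gives
$$\Lambda_\omega=\rho+\ln N+\sum_nv_n(1+\xi(n)).$$
Take $d_n=\min\{\xi(n),\ln N\}$, so that $v_ne^{d_n}\le1/\omega$. Since $v_n(\xi(n)-d_n)\le1/N$, we get $V\ge\Lambda_\omega-\rho-\ln N-1$.

The largest of the three numbers $1+\ln N$, $\rho$ and $V$ is at least $\Lambda_\omega/3$. This proves part (i), and the $\Lambda_\omega$ term of part (ii).

It remains to force regret of order $\Psi((\rho-1)\ell)$ with probability greater than $\delta$, where now $\ell=\ln(1/\delta)\le\sqrt T$. Every packing satisfies $\sum_nv_nT_n\le T$. Taking a maximum packing gives
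$$\min_nT_n\le T/\rho,\qquad\min_n\mathbb E_0T_n\le T/\rho.\tag{18}$$

**Step 3: the confidence term when $\rho\ge1024$.** Put $\varepsilon^2=\min\{1/4,\rho\ell/(8T)\}$. If $\varepsilon^2T<600$, Step 1 suffices. Otherwise choose $n$ with $\mathbb E_0T_n\le T/\rho$, and let $k=\lfloor2T/\rho\rfloor$. Markov's inequality gives $\mathbb P_0(T_n\le k)\ge1/2$.

Let $W$ be the likelihood ratio of the first $k$ entries of tape $n$. Then $\mathbb E_0W^{-1}=(1-\varepsilon^2)^{-k}\le e^\chi$, where
$$\chi=4\varepsilon^2T/\rho\le\min\{\ell/2,\ \varepsilon^2T/256\}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_n(T_n\le k)\ge\frac{\mathbb P_0(T_n\le k)^2}{\mathbb E_0W^{-1}}\ge\frac{e^{-\chi}}4.$$

On this event, the conditional means in (17), with $n^*=n$, sum to at least $\varepsilon T/2$. By the Azuma–Hoeffding inequality, $\sum_t(\sigma_{n,t}-r_t)s_t$ falls more than $\varepsilon T/4$ below the sum of its conditional means with probability at most $e^{-\varepsilon^2T/128}\le e^{-\chi}/8$.

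The regret is therefore at least $LU\varepsilon T/4$ with probability at least $e^{-\chi}/8\ge\sqrt\delta/8>\delta$.

**Step 4: the confidence term when $\rho<1024$.** Put $\beta=1-1/\rho\ge(\rho-1)/1024$. If $\beta\ell<512$, Step 1 suffices. Otherwise work under $\mathbb P_0$. By Chebyshev's inequality, $\sum_tr_ts_t\le2\sqrt T$ with probability at least $3/4$.

Condition on the learner's randomness and on everything it has observed. By (18), some kernel $n$ was not evaluated in $k\ge\beta T\ge\ell$ rounds. The corresponding $\zeta_{n,t}$ are still independent uniform signs. Split them into $B=\lfloor\ell/4\rfloor\ge\ell/8$ groups, each of size at least $k/(2B)$.

A sum of $a$ uniform signs has fourth moment at most $3a^2$. By (15) applied to its square, and by symmetry, it is at least $\sqrt{a/2}$ in a prescribed direction with probability at least $1/24$. Prescribe the sign of the sum of the observed $\zeta_{n,t}$, choosing either sign if that sum is zero. With conditional probability at least $24^{-B}\ge\delta^{0.8}$,
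$$\Big|\sum_t\zeta_{n,t}\Big|\ge\frac{\sqrt{kB}}2\ge\sqrt{\beta T\ell/32}\ge4\sqrt T.$$
By (14), the regret is at least $\frac12LU\sqrt{\beta T\ell/32}$ with probability at least $\frac34\delta^{0.8}>\delta$.

Choosing the instance that corresponds to the largest term proves part (ii). ∎

## D. Proof of Theorem 5

**Lower bound.** If all $|S_j|\le M$, then $\rho\ge N/M$ and $\sum_n\xi(n)\le M\sum_j\xi_j$. By Jensen's inequality,
$$\sum_j\xi_j+\frac1\omega\sum_ne^{-\xi(n)}\ge\min_{y\in\mathbb R}\Big\{y+\frac N\omega e^{-My/N}\Big\}=\frac NM\Big(1+\ln\frac M\omega\Big).$$
The left side is also nonnegative, and $\omega\le2\ln J$. Hence $\Lambda_\omega\gtrsim(N/M)\ln(e+M/\ln J)+\ln N$, and Theorem 3(i) applies.

**Upper bound.** Start with a partition of $[N]$ into $\lceil N/M\rceil$ sets of size at most $M$. If $M<48$, or if $J$ is below a universal constant $J_0\ge e^7$, then $M$ is bounded. In that case the partition suffices by Theorem 2.

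Otherwise put
$$m=\min\{M/48,\ (\ln J)/7\}\ge1,\qquad s=\frac M{48N}.$$
We add nodes until (8) holds with a constant $H$. The construction parallels inclusion bounds for random polytopes (Litvak et al., 2005).

For a PMF $p$, let $\alpha_n=\min\{1,\max\{s,\sqrt{msp_n}\}\}$. Call $v\in[0,1]^N$ *bad* if $\mu:=\sum_nv_n\alpha_n>2$ for some $p$.

Fix a bad $v$ and such a $p$. Let $\mathbb Q_\alpha$ be the law of a random set $S$ that contains each $n$ independently with probability $\alpha_n$. Let $\mathbb Q_s$ be the same law with all probabilities equal to $s$.

Under $\mathbb Q_\alpha$, the sum $v(S)=\sum_{n\in S}v_n$ has mean $\mu$ and variance at most $\mu$. So (15) gives $\mathbb Q_\alpha(v(S)>1)\ge1/6$. Also, $\mathbb E|S|\le sN+\sqrt{msN}\le M/24$. The event
$$\mathcal F_v=\{v(S)>1,\ |S|\le M\}$$
therefore has $\mathbb Q_\alpha(\mathcal F_v)\ge1/6-1/24=1/8$.

Since $(\alpha_n-s)^2\le msp_n$,
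$$\mathbb E_{\mathbb Q_s}\Big(\frac{d\mathbb Q_\alpha}{d\mathbb Q_s}\Big)^2=\prod_n\Big(1+\frac{(\alpha_n-s)^2}{s(1-s)}\Big)\le e^{2m}.$$
The Cauchy–Schwarz inequality now gives $\mathbb Q_s(\mathcal F_v)\ge e^{-2m}/64$.

We use the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989). Given a probability measure on a finite set, a family of subsets of VC dimension $k$, and $\epsilon\le1/2$, there are $O((k/\epsilon)\ln(1/\epsilon))$ points that meet every member of the family with measure at least $\epsilon$.

Apply it to $\mathbb Q_s$ conditioned on $|S|\le M$, and to the halfspaces $\{S:v(S)>1\}$, whose VC dimension is at most $N+1$. We obtain $O(Ne^{3m})=O(J^{13/14})$ sets of size at most $M$, such that every bad $v$ has $v(S)>1$ on one of them. Add these sets to the partition, discarding empty sets and duplicates. If $J_0$ is large enough, the graph has at most $J$ nodes. By construction, none of its packings is bad.

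Let $\xi$ equal $d=\ln(M/m)$ on the partition nodes and zero elsewhere. Since $N/M\le\rho\le\lceil N/M\rceil$,
$$b_n=\frac{1+d}{\rho+\lceil N/M\rceil d}\le\frac MN=48s.$$
Hence $\min\{1,\sqrt{mb_np_n}\}\le7\alpha_n$, and (13) shows that $H=15$ is valid. Finally,
$$\Lambda_m(\xi)=\rho+\ln N+\Big\lceil\frac NM\Big\rceil d+\frac NM\lesssim\frac NM\ln\Big(e+\frac M{\ln J}\Big)+\ln N.$$
Lemma 1(i), Lemma 9 and the trivial bound $3LUT$ complete the proof. ∎

## E. Relationship between OMKL-PF and OMKL-GF

OMKL-GF redraws its graph over time and may evaluate any set of at most $M$ kernels. The corresponding graph here is $\mathcal K_M$. The constant $C=\max_n\sum_t|\alpha^*_{n,t}|$ in the theorem of Ghari and Shen (2020), formed from the comparator's kernel expansion, bounds the comparator's norm. Thus $U=C$ covers their benchmark, although our tuning requires this bound to be known. For the same number of kernel evaluations, Theorem 2 replaces their $O(T^{5/6})$ by
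$$O\Big(LU\sqrt{T(N/M+\ln N)}+LUT/\sqrt D\Big),$$
with no dependence on the input dimension or on the spectral moments of the kernels.

The gain comes from coupling the two updates. OMKL-GF trains each kernel by a separate gradient method, whose variance is controlled through the smallest observation probability. This requires explicit exploration. In Lemma 7, the variance of a kernel's parameter update is multiplied by that kernel's weight. Only the packing $v_{n,t}=p_{n,t}/q_{n,t}$ then enters the bound, and no explicit exploration is needed.
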